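\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Circ}{\mathbb{S}^1}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\gm}{\gamma}
\newcommand{\GA}{\Gamma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\step}[1]{\par\medskip\noindent{\em #1}}

\title{Geodesic Equation, Regularity and Travelling Hinges\\ for the $BV^2$ Metric on Planar Curves}
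\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper describes the minimizing geodesics of the $BV^2$ Finsler metric on closed planar curves. Nardi, Peyr\'e and Vialard, who studied this metric as a model of articulated deformations, left open the existence of a geodesic equation, the regularity of geodesics and the convergence of their discretization. We prove that every minimizing geodesic solves a Hamiltonian equation with a Lipschitz momentum. We deduce that short geodesics create no singularity, provided that the curves are not too long or that the direction is nondegenerate. We also deduce that the polygons on any given mesh form a totally geodesic submanifold. The velocity is much less regular than the curves: even between smooth curves, it can be forced to be piecewise affine, with finitely many hinges that travel along the curve. We compute an explicit geodesic whose hinges trace two tractrices. These examples show that minimizers need not exist in the Bochner space where their existence was originally asserted. Finally, we prove that the finite element discretization converges, with a first order rate for polygonal data.
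\end{abstract}

\section{Introduction}

This paper studies shortest paths between closed planar curves when a deformation $v$ of a curve $\gm$ has the cost
\begin{equation}\label{metric}
\|v\|_\gm=\la_0\int_{\Circ}|v|\,|\gm'|\dd x+\la_1\int_{\Circ}|v'|\dd x+\Big|D\frac{v'}{|\gm'|}\Big|(\Circ),\qquad \la_0>0,\ \la_1\ge 0 .
\end{equation}
The last term is a total variation, and we have normalized its weight to one. Curves may have corners, and deformations may have \emph{hinges}, that is, points where $v'/|\gm'|$ jumps.

The geodesic problem for \eqref{metric} was introduced by Nardi, Peyr\'e and Vialard \cite{NPV}. Their conclusion asks whether Euler--Lagrange conditions hold and give a Hamiltonian geodesic equation. It links this question to two others: the regularity of minimizers and the convergence of the numerical method. We address all three. The answers show that the metric does more than allow articulated motions: it can force them.

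\subsection{Previous Works}

\paragraph{Riemannian metrics on curves.}
The geodesic equations of invariant Sobolev metrics are derived in \cite{MM}. For metrics of order at least two, geodesic completeness is proved in \cite{BMM} and the existence of minimizers in \cite{NPV,Bru}. Polygons are totally geodesic for a first order metric \cite{BBHM}. The authors of \cite{BBHM} note that they know of no invariant metric of another order with this property.

\paragraph{Nonsmooth Finsler metrics.}
Total variation penalties on $BV^2$-curves are used in \cite{CNPV} to produce piecewise rigid gradient flows. In finite dimensions, nonsmooth Finsler geodesics are governed by the Pontryagin maximum principle; see for instance \cite{FR,LZ}. The necessary conditions of \cite{Mord} in Banach spaces need assumptions of Radon--Nikodym type, which fail for $BV^2$, as explained in \cite{NPV}. The difficulty is concrete. The multiplier of the total variation is at first defined only almost everywhere, and it has to be evaluated at a moving hinge.

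\paragraph{Regularity in total variation problems.}
Total variation denoising creates no new jumps \cite{CCN}. For vector-valued signals in one dimension, the derivative of the minimizer is even bounded, as a measure, by that of the datum \cite{GL}. This is the model for our estimate \eqref{main-est}. These problems are convex and static, whereas the geodesic problem is neither. We borrow the expression ``travelling hinge'' from the theory of plastic beams.

\paragraph{Discretization.}
The convergence of variational time discretizations of Riemannian geodesics is studied in \cite{RW}, and in \cite{BHRW} for Sobolev curves. Sobolev metrics on polygons are studied in \cite{CHKB}. Sampling operators are used in \cite{SSW} to compare discrete and continuous elasticae. We know of no convergence result for the $BV^2$ metric.

\subsection{Contributions}

Section~\ref{sec-space} fixes the setting. Section~\ref{sec-eq} contains our main result, Theorem~\ref{thm-eq}. It gives the geodesic equation for every minimizing geodesic, with no regularity or smallness assumption. The momentum is represented by bounded functions that satisfy the equation at every point of the curve.

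Section~\ref{sec-reg} applies the equation to regularity. Theorem~\ref{thm-reg} bounds the second derivative of a short geodesic, as a measure, by those of its endpoints. It applies to all directions for curves below an explicit length, and to an open dense set of directions for every curve. Theorem~\ref{thm-poly} shows that polygons are totally geodesic, for all weights and lengths. Proposition~\ref{prop-sharp} shows that the restrictions in Theorem~\ref{thm-reg} cannot be removed.

Section~\ref{sec-hinge} is devoted to travelling hinges. Theorem~\ref{thm-tractrix} gives an explicit geodesic, and Theorem~\ref{thm-smooth} shows that hinges can be forced by smooth data. As a consequence, the two $BV^2$ existence theorems of \cite{NPV} fail in the Bochner space in which they are stated (Corollary~\ref{cor-false}).

Section~\ref{sec-fem} proves the convergence of the finite element discretization (Theorem~\ref{thm-fem}).

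\section{The Space of $BV^2$-Curves}\label{sec-space}

This section adapts the basic estimates of \cite{NPV} to a class of paths in which minimizers exist.

\subsection{The Metric}

We identify $\Circ$ with $\R/\mathbb Z$. For a $BV$-function $a$ on $\Circ$, we write $Da$ for its derivative and $a^\pm$ for its one-sided limits. With the norm $\|a\|_{BV}=\|a\|_\infty+|Da|(\Circ)$, the space $BV$ is a Banach algebra, and
\begin{equation}\label{product}
D(ab)=a^+Db+b^-Da .
\end{equation}
We refer to \cite{AFP} for the theory of $BV$-functions.

\begin{defn}[{\bf curves and polygons}]
Let $X$ be the space of Lipschitz maps $g:\Circ\to\R^2$ with $g'\in BV$, normed by $\|g\|=\|g\|_\infty+\|g'\|_{BV}$. We write $D^2g=Dg'$ and set
\[
\Bb_K=\{\gm\in X:\ \|\gm\|\le K,\ |\gm'|\ge 1/K\text{ a.e.}\},\qquad \Bb=\bigcup_{K}\Bb_K .
\]
For a finite set $V\subset\Circ$ with at least three points, $P_V$ is the space of those $g\in X$ that are affine on each component of $\Circ\setminus V$. These components are called edges.
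\end{defn}

The set $\Bb$ is open in $X$. The maps $\gm\mapsto|\gm'|^{\pm1}$ are smooth from $\Bb$ to $BV$. On each $\Bb_K$ they are Lipschitz and have bounded second derivatives. Since $v'/|\gm'|$ has mean zero with respect to arclength,
\begin{equation}\label{poincare}
\big\|v'/|\gm'|\big\|_\infty\le\tfrac12\big|D(v'/|\gm'|)\big|(\Circ)\le\tfrac12\|v\|_\gm .
\end{equation}
For $\gm,\tilde\gm\in\Bb_K$ it follows that
\begin{equation}\label{equiv}
C^{-1}\|v\|\le\|v\|_\gm\le C\|v\|,\qquad
\big|\|v\|_\gm-\|v\|_{\tilde\gm}\big|\le C\big\||\gm'|-|\tilde\gm'|\big\|_{BV}\|v\| .
\end{equation}
Here and below, $C$ depends on $K$, on the weights, and on the data fixed in the statement under consideration.

\subsection{Paths and Geodesics}

A \emph{path} is a Lipschitz map $\GA:[0,1]\to X$ with values in $\Bb$. It need not be differentiable for the norm of $X$. It is, however, differentiable almost everywhere in the Hilbert space $H^1(\Circ,\R^2)$, and we always understand time derivatives in this sense. By lower semicontinuity, the velocity $\GA_t$ is a bounded $X$-valued function. The identity $D^2\GA(t)=D^2\GA(0)+\int_0^tD^2\GA_t$ holds on every Borel set.

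\begin{defn}[{\bf geodesics}]
The length of a path is $\Ll(\GA)=\int_0^1\|\GA_t\|_{\GA(t)}\dd t$, and $d(\gm_0,\gm_1)$ is the infimum of the lengths of the paths from $\gm_0$ to $\gm_1$. Such a path is a \emph{geodesic} if $\|\GA_t\|_{\GA(t)}=d(\gm_0,\gm_1)$ for a.e.\ $t$.
\end{defn}

Geodesics are thus always minimizing. By \eqref{equiv}, every absolutely continuous map into $\Bb$ can be reparameterized as a path of constant speed. Along a path we use the notation
\[
r=|\GA'|,\qquad \tau=\GA'/r,\qquad h=\GA_t,\qquad w=h'/r,\qquad \mathrm ds=r\dd x ,
\]
and $\av{g}$ is the mean of $g$ with respect to $\mathrm ds$. Note that $\partial_tr=r\,\tau\cdot w$.

\begin{lem}\label{lem-comp}
Let $K,R>0$.
\begin{itemize}
\item[(i)] The paths of length at most $R$ that start in $\Bb_K$ stay in a fixed set $\Bb_{K'}$. Those of constant speed satisfy
\begin{equation}\label{chord}
\|\GA(t')-\GA(t)\|_{\GA(t)}\le \Ll(\GA)|t'-t|+C|t'-t|^2 .
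\end{equation}
\item[(ii)] Every sequence $\GA^n$ of such constant speed paths has a subsequence that converges in $C([0,1],W^{1,1})$ to a path whose speed is at most $\liminf\Ll(\GA^n)$ a.e.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{poincare}, $|\partial_t\log r|\le\frac12\|h\|_\GA$ and $\|h'\|_{BV}\le\|r\|_{BV}\|w\|_{BV}\le\frac32\|\GA'\|_{BV}\|h\|_\GA$. Gronwall's lemma bounds $1/r$ and $\|\GA'\|_{BV}$, and then $\|h\|_\infty\le C\|h\|_\GA$. This gives $K'$, and \eqref{chord} follows from \eqref{equiv}.

The set $\Bb_{K'}$ is compact in $W^{1,1}$, so the Arzel\`a--Ascoli theorem applies. The function $(\gm,v)\mapsto\|v\|_\gm$ is lower semicontinuous on $\Bb_{K'}\times X$ for $W^{1,1}$-convergence. We can therefore pass to the limit in \eqref{chord}, divide by $|t'-t|$, and let $t'\to t$.
\end{proof}

In \cite{NPV}, the energy $\int_0^1\|\GA_t\|_\GA^2\dd t$ is minimized over the $\Bb$-valued maps of the Bochner space $H^1([0,1],X)$. We call these maps \emph{Bochner paths}. They are differentiable in norm almost everywhere.

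\begin{prop}\label{prop-exist}
Any two curves $\gm_0,\gm_1\in\Bb$ are joined by a geodesic. The infimum of the energy over Bochner paths is $d(\gm_0,\gm_1)^2$, and a Bochner path that attains it is a geodesic.
\end{prop}

\begin{proof}
The derivative of a curve of $\Bb$ is a uniform limit of step functions of mean zero. So every curve is joined to a polygon by a segment inside $\Bb$. Two polygons lie in a common $P_V$, and $P_V\cap\Bb$ is connected, being the complement in $P_V$ of finitely many subspaces of codimension two. Hence $d(\gm_0,\gm_1)<\infty$, and Lemma~\ref{lem-comp} gives a geodesic.

By \eqref{chord} and \eqref{equiv}, its piecewise affine interpolant at the times $i/N$ is a Bochner path of speed at most $d(\gm_0,\gm_1)+C/N$. The Cauchy--Schwarz inequality gives the remaining assertions.
\end{proof}

\section{The Geodesic Equation}\label{sec-eq}

\subsection{Momentum and Statement of the Equation}

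Let $\GA$ be a geodesic of length $d>0$ with values in $\Bb_K$. To three Borel maps $\eta,\zeta,\xi$ from $[0,1]\times\Circ$ to the closed unit disc we associate the linear forms on $X$
\begin{align}
p(t)[g]&=\la_0\int\eta\cdot g\dd s+\la_1\int\zeta\cdot g'\dd x+\int\xi\cdot D(g'/r),\label{def-p}\\
F(t)[g]&=\la_0\int|h|\,\tau\cdot g'\dd x-\int\xi\cdot D\big(w\,(\tau\cdot g')/r\big).\label{def-F}
\end{align}
They are the momentum and the force.

The first two terms of $p$ can be integrated by parts. Let $Z(t,\cdot)$ be a solution of
\begin{equation}\label{def-Z}
Z'/r=U-\av U,\qquad U(x)=\la_0\int_0^x(\eta-\av\eta)\dd s-\la_1\zeta(x).
\end{equation}
It is $C$-Lipschitz on $\Circ$ and unique up to a constant depending on $t$. For all $g\in X$,
\begin{equation}\label{Z-weak}
\int Z\cdot D(g'/r)=\la_0\int\eta\cdot(g-\av g)\dd s+\la_1\int\zeta\cdot g'\dd x .
\end{equation}
Setting $q(t)=\la_0\int\eta\dd s$, we get
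\begin{equation}\label{p-Z}
p(t)[g]=q(t)\cdot\av g+\int(\xi+Z)\cdot D(g'/r).
\end{equation}

\begin{thm}[{\bf geodesic equation}]\label{thm-eq}
One can choose $\eta,\zeta,\xi$, a bounded Borel solution $Z$ of \eqref{def-Z}, and a set $T\subset[0,1]$ of full measure with the following properties.
\begin{itemize}
\item[(i)] For $t\in T$ we have $\eta\cdot h=|h|$ and $\zeta\cdot h'=|h'|$ a.e., $\xi\cdot Dw=|Dw|$ as measures, and $p(t)[h(t)]=\|h(t)\|_{\GA(t)}=d$.
\item[(ii)] For all $g\in X$ and all $t,t'\in T$,
\begin{equation}\label{geod-eq}
p(t')[g]-p(t)[g]=\int_t^{t'}F(\sigma)[g]\dd\sigma .
\end{equation}
In particular,
\begin{equation}\label{p-lip}
|p(t')[g]-p(t)[g]|\le Cd\,|t'-t|\,\|g'\|_{BV}.
\end{equation}
\item[(iii)] The function $M=\xi+Z$ satisfies $|M(t',x)-M(t,x)|\le Cd\,|t'-t|$ for all $t,t'\in T$ and every $x\in\Circ$. Every $t\in T$ is a Lebesgue point of $t\mapsto Z(t,\cdot)\in C(\Circ,\R^2)$.
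\end{itemize}
\end{thm}

\begin{rem}[{\bf Hamiltonian and Lagrangian forms}]
Let $H(\gm,\cdot)$ be the dual norm of $\|\cdot\|_\gm$. By (i), $H(\GA,p)=1$ and $\GA_t/d\in\partial_pH(\GA,p)$, and (ii) is the equation $\partial_tp=F$ for the momentum.

If $\eta,\zeta,\xi$ are frozen at time $t$, then \eqref{def-p} is a smooth function of the curve and of $g$. It lies below the metric, touches it at $(\GA(t),h(t))$, and has differential $(F,p)$ there. So $(\partial_tp,p)$ is a Fr\'echet subgradient of the metric at $(\GA,\GA_t)$. This is the Euler--Lagrange inclusion asked for in \cite{NPV}. Equation \eqref{geod-eq} is the weak form of
\[
\partial_t\big(\la_0r\eta-\la_1\zeta'+(\xi'/r)'\big)+\big((\la_0|h|+w\cdot\xi'/r)\,\tau\big)'=0 .
\]
\end{rem}

\subsection{Proof of the Equation}

\begin{proof}[Proof of Theorem~\ref{thm-eq}]
Let $\mu$ be the probability measure on $\Circ$ proportional to $\mathrm dx+|D^2\GA(0)|+\int_0^1|D^2h(t)|\dd t$. Set
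\[
m_t=\mu+|D^2h(t)|,\qquad m=m_t\dd t .
\]
The measures $Dr(t)$, $D\tau(t)$ and $\int_0^1m_t\dd t$ are absolutely continuous with respect to $\mu$, and $Dw(t)\ll m_t$. The measure $m$ may have a singular part with respect to $\mathrm dt\otimes\mu$. Steps 3 and 4 relate the values of $\xi$ on this part to its values elsewhere.

\step{Step 1: Multipliers.}
Let $\mathcal V$ be the space of Lipschitz maps $g:[0,1]\to X$ with $g(0)=g(1)=0$ and $D^2g_t\ll m_t$ for a.e.\ $t$. They satisfy $D^2g(t)\ll\mu$. Let $E=L^1(\mathrm dt\dd x)\times L^1(\mathrm dt\dd x)\times L^1(m)$, with the sum of the norms. All functions are $\R^2$-valued, and we regard $L^1(m)$ as a space of measures. Define $a\in E$ and $\Lambda:\mathcal V\to E$ by
\begin{align*}
a&=\big(\la_0rh,\ \la_1h',\ Dw\dd t\big),\\
\Lambda g&=\Big(\la_0\big(rg_t+(\tau\cdot g')h\big),\ \la_1g_t',\ D\big(g_t'/r-w(\tau\cdot g')/r\big)\dd t\Big).
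\end{align*}
Then $\Ll(\GA+\eps g)=\|a+\eps\Lambda g\|_E+O(\eps^2)$. Since $\GA$ is minimizing, the convex function $\eps\mapsto\|a+\eps\Lambda g\|_E$ is minimal at $0$. Thus the distance from $a$ to $\Lambda\mathcal V$ is $\|a\|_E$.

By the Hahn--Banach theorem, there is $(\eta,\zeta,\xi)\in E^*$ of norm one that vanishes on $\Lambda\mathcal V$ and takes the value $\|a\|_E$ at $a$. Choose Borel representatives bounded by one. If $\la_1=0$, then $\zeta$ plays no role and we choose it to satisfy (i). Then (i) holds for a.e.\ $t$, and
\begin{equation}\label{EL}
\int_0^1\big(p(t)[g_t]+F(t)[g]\big)\dd t=0\qquad\forall g\in\mathcal V .
\end{equation}
Taking $g$ independent of $x$ shows that $q(t)$ equals a constant $q$ a.e. For now, normalize $Z$ by $Z(t,0)=0$.

\step{Step 2: A moving frame.}
Let $k$ be any finite $\R^2$-valued measure with $k(\Circ)=0$. Let $S_tk$ be the unique $g\in X$ with $\av g=0$ and $D(g'/r)=k$ at time $t$. The function $\omega=g'/r$ is given by
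\[
\omega^-(y)=\int G_t(y,x)\dd k(x),\qquad G_t(y,x)=\frac12-\frac{s_t(x,y)}{\len\GA(t)},
\]
where $s_t(x,y)\in(0,\len\GA(t)]$ is the length of the oriented arc of $\GA(t)$ from $x$ to $y$. The map $t\mapsto S_tk$ is Lipschitz. Its derivative $\dot S_tk$ is determined by
\[
(\dot S_tk)'/r=(\tau\cdot w)\omega-\av{(\tau\cdot w)\omega},\qquad \av{\dot S_tk}=-\av{(\tau\cdot w)S_tk}.
\]
Let $R$ be the matrix defined by $R\omega=(\tau\cdot w)\omega-(\tau\cdot\omega)w$, so that $\|R\|_{BV}\le Cd$. Then
\[
p(t)[\dot S_tk]+F(t)[S_tk]=\int\xi\cdot D(R\omega)+\int\rho\cdot\omega\dd x .
\]
Here $\rho$ is obtained by applying Fubini's theorem to the terms that do not contain $\xi$. It is Borel, independent of $k$, and bounded by $Cd$. By \eqref{product},
\begin{equation}\label{def-b}
p(t)[\dot S_tk]+F(t)[S_tk]=\int b(t,x)\cdot\mathrm dk(x),\qquad b=(R^+)^\top\xi+\beta,
\end{equation}
where $\beta(t,x)=\int G_t(y,x)\dd\nu_t(y)$ and $\nu_t=(DR)^\top\xi+\rho\dd y$.

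The functions $b$ and $\beta$ are Borel and bounded by $Cd$. Since $DR\ll m_t$, the function $\beta(t,\cdot)$ depends only on the $m_t$-class of $\xi(t,\cdot)$. For the same reason, $R^+(t,\cdot)$ and $\beta(t,\cdot)$ are continuous at every point that is not an atom of $m_t$.

\step{Step 3: The equation holds $m$-almost everywhere.}
Let $f:[0,1]\times\Circ\to\R^2$ be bounded and Borel. Set $c_t=\int f\dd m_t$ and
\[
\dot k_t=fm_t-c_t\mu-\int_0^1(fm_\sigma-c_\sigma\mu)\dd\sigma,\qquad k_t=\int_0^t\dot k_\sigma\dd\sigma .
\]
Then $\dot k_t\ll m_t$, $\dot k_t(\Circ)=0$ and $k_1=0$. Hence $g=S_tk_t$ belongs to $\mathcal V$, with $g_t=S_t\dot k_t+\dot S_tk_t$. By \eqref{EL}, \eqref{p-Z}, \eqref{def-b} and Fubini's theorem,
\[
\int_0^1\!\!\int W\cdot\mathrm d\dot k_t\dd t=0,\qquad W(t,x)=\xi(t,x)+Z(t,x)+\int_t^1b(\sigma,x)\dd\sigma .
\]
Since $f$ is arbitrary, $W(t,x)=W_1(t)+W_2(x)$ for $m$-a.e.\ $(t,x)$, where
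\[
W_1(t)=\int W(t,\cdot)\dd\mu,\qquad W_2(x)=\int_0^1\big(W(t,x)-W_1(t)\big)\dd t .
\]
Replace $Z$ by $Z-W_1$ and put $M(t,x)=W_2(x)-\int_t^1b(\sigma,x)\dd\sigma$. Then $\xi=M-Z$ holds $m$-a.e.

\step{Step 4: The equation holds at every point.}
Let $\Omega$ be the Borel set of those $x$ for which $\xi(t,x)=M(t,x)-Z(t,x)$ for a.e.\ $t$. Since $m\ge\mathrm dt\otimes\mu$, we have $\mu(\Omega)=1$, and so $\Omega$ is dense. For $x\in\Omega$, the Lipschitz function $y=M(\cdot,x)$ satisfies
\begin{equation}\label{ode}
\dot y=R^+(t,x)^\top\big(y-Z(t,x)\big)+\beta(t,x),\qquad |y-Z(t,x)|\le1\qquad\text{for a.e. }t .
\end{equation}

Let $x\notin\Omega$. Then $\mu(\{x\})=0$, so $m_t(\{x\})=0$ for a.e.\ $t$. For these $t$, the coefficients of \eqref{ode} are continuous at $x$. Take $x_n\in\Omega$ with $x_n\to x$. A subsequence of $M(\cdot,x_n)$ converges uniformly, and by dominated convergence the limit solves \eqref{ode} at $x$.

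For each initial value $y_0\in\R^2$, solve the linear equation in \eqref{ode} and set $\Phi(x,y_0)=\int_0^1(|y-Z|-1)_+\dd t$. This function is Borel in $x$, continuous in $y_0$, and has a zero for every $x$. By the Kuratowski--Ryll-Nardzewski selection theorem, a zero can be chosen as a Borel function of $x$. We use it to redefine $M(\cdot,x)$ for $x\notin\Omega$. Now \eqref{ode} holds for every $x$.

Let $T$ be a Borel set of full measure, made of Lebesgue points of $t\mapsto Z(t,\cdot)\in C(\Circ,\R^2)$, on which (i) holds, $q(t)=q$, and $\xi=M-Z$ holds $m_t$-a.e. Averaging the inequality in \eqref{ode} over short time intervals gives $|M-Z|\le1$ everywhere on $T\times\Circ$. We redefine $\xi=M-Z$ on this set. This changes neither (i) nor $\beta$. With $p$, $F$ and $b$ computed from the new $\xi$, identity \eqref{def-b} still holds, and
\begin{equation}\label{M-eq}
M(t',x)-M(t,x)=\int_t^{t'}b(\sigma,x)\dd\sigma\qquad\text{for all }t,t',x .
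\end{equation}
This proves (iii).

\step{Step 5: Conclusion.}
Fix $g\in X$ and let $k_t=D(g'/r(t))$. Its time derivative is $\dot k_t=-D((\tau\cdot w)g'/r)$. Differentiating $g=\av g+S_tk_t$ gives $\partial_t\av g+S_t\dot k_t+\dot S_tk_t=0$. On $T$ we have $p(t)[g]=q\cdot\av g+\int M\cdot\mathrm dk_t$. Because \eqref{M-eq} holds for every $x$, Fubini's theorem shows that the right-hand side is absolutely continuous in $t$, with derivative
\[
q\cdot\partial_t\av g+\int M\cdot\mathrm d\dot k_t+\int b\cdot\mathrm dk_t
=p(t)\big[\partial_t\av g+S_t\dot k_t+\dot S_tk_t\big]+F(t)[S_tk_t]=F(t)[g].
\]
This is \eqref{geod-eq}. Finally, \eqref{def-F} gives $|F(t)[g]|\le Cd\|g'\|_{BV}$, hence \eqref{p-lip}.
\end{proof}

\section{Regularity of Geodesics}\label{sec-reg}

In this section, $\GA$ is a geodesic from $\gm_0\in\Bb_K$ to $\gm_1$, of length $0<d\le\frac12$, with the multipliers of Theorem~\ref{thm-eq}. To create a corner and then remove it, the path must deform the curve in opposite directions at the same point. This requires a large variation of $\xi$ in time, which we shall rule out.

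\subsection{An Estimate Between Measures}

Define the measure $\kappa=\int_0^1|D^2h(t)|\dd t$ on $\Circ$. By \eqref{product} and \eqref{poincare},
\begin{equation}\label{hw}
D^2h=r^+Dw+w^-Dr,\qquad |w|\le d/2,\qquad |Dr(t)|\le|D^2\GA(t)|\le|D^2\gm_0|+\kappa .
\end{equation}

\begin{lem}\label{lem-nocancel}
Suppose that $t_0\in T$ and that $|\xi(t,x)-\xi(t_0,x)|\le\theta<1$ on $T\times\Circ$. Then
\[
(1-\theta-d)\,\kappa\le|D^2(\gm_1-\gm_0)|+d\,|D^2\gm_0| .
\]
\end{lem}

\begin{proof}
By Theorem~\ref{thm-eq}(i), $\xi(t_0)\cdot Dw(t)\ge(1-\theta)|Dw(t)|$. With \eqref{hw}, this gives
\[
\xi(t_0)\cdot D^2h(t)\ge(1-\theta)|D^2h(t)|-d\,(|D^2\gm_0|+\kappa).
\]
The integral in $t$ of the left-hand side is $\xi(t_0)\cdot D^2(\gm_1-\gm_0)$.
\end{proof}

We denote by $\osc$ the diameter of the range of a function on $\Circ$.

\begin{lem}\label{lem-osc}
The following properties hold.
\begin{itemize}
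\item[(i)] For all $t\in T$, $\ \|\gm_1-\gm_0\|_{\GA(t)}-p(t)[\gm_1-\gm_0]\le Cd^2$.
\item[(ii)] If $\kappa\neq0$, there is $t_0\in T$ such that, on $T\times\Circ$,
\[
|\xi(t,x)-\xi(t_0,x)|\le\osc\big(Z(t)-Z(t_0)\big)+C\sqrt d .
\]
\item[(iii)] If $L=\len\GA(t)$, then $\osc Z(t)\le\la_0L^2/16+\la_1L/2$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Write $\gm_1-\gm_0=\int_0^1h(t')\dd t'$. By \eqref{p-lip}, $p(t)[h(t')]\ge d-Cd^2$. By \eqref{equiv}, $\|h(t')\|_{\GA(t)}\le d+Cd^2$. Integrate both inequalities in $t'$.

(ii) Choose $t_0\in T$ such that $n=|Dw(t_0)|(\Circ)$ is at least $\int_0^1|Dw(t)|(\Circ)\dd t$. Then $n>0$ and $\|r(t)-r(t_0)\|_{BV}\le Cn$. For $g=h(t_0)$ we have $\|g\|\le Cd$ and $\|g'\|_{BV}\le Cn$. By \eqref{p-lip}, $\|g\|_{\GA(t_0)}-p(t)[g]\le Cdn$. Replacing $r(t)$ by $r(t_0)$ in $p(t)[g]$ costs at most $Cdn$. The difference then splits into three nonnegative terms, and the last one gives
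\[
\int\big(1-\xi(t)\cdot\xi(t_0)\big)\dd|Dw(t_0)|\le Cdn .
\]
So $|\xi(t,x_1)-\xi(t_0,x_1)|^2\le Cd$ at some point $x_1$. Theorem~\ref{thm-eq}(iii) compares the values at $x$ and at $x_1$.

(iii) Let $x,y\in\Circ$, and let $\phi$ solve $D(\phi'/r)=\delta_x-\delta_y$. As a function of arclength, $\phi$ is affine on the two arcs between $x$ and $y$. Its values are uniformly distributed on an interval of length at most $L/4$. Hence $\int|\phi-\av\phi|\dd s\le L^2/16$ and $\int|\phi'|\dd x\le L/2$. Apply \eqref{Z-weak} to $g=\phi e$, for any unit vector $e$.
\end{proof}

\begin{thm}[{\bf no new singularities}]\label{thm-reg}
Let $\gm_*\in\Bb$ have length $L$, and consider the inequality between measures
\begin{equation}\label{main-est}
\int_0^1|D^2\GA_t|\dd t\ \le\ C\Big(|D^2(\gm_1-\gm_0)|+d(\gm_0,\gm_1)\,|D^2\gm_0|\Big).
\end{equation}
\begin{itemize}
\item[(a)] Suppose that $\la_0L^2/8+\la_1L<1$. There are $\eps,C>0$ such that \eqref{main-est} holds for every geodesic whose endpoints satisfy $\|\gm_i-\gm_*\|<\eps$.
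\item[(b)] Let $L$ and the weights be arbitrary, and let $v\in X$ satisfy $v'\ne0$ a.e. There are $\eps,C>0$ such that \eqref{main-est} holds for every geodesic whose endpoints are distinct and satisfy
\[
\|\gm_i-\gm_*\|<\eps,\qquad\Big\|\frac{\gm_1-\gm_0}{\|\gm_1-\gm_0\|}-v\Big\|_{W^{1,1}}<\eps .
\]
\end{itemize}
\end{thm}

\begin{proof}
Comparison with the segment gives $d\le C\|\gm_1-\gm_0\|\le C\eps$, hence $\|\GA(t)-\gm_*\|\le C\eps$. We may assume $\kappa\ne0$. By Lemmas~\ref{lem-nocancel} and~\ref{lem-osc}(ii), it suffices to bound $\osc(Z(t)-Z(t_0))$, for small $\eps$, by a constant less than one. In case (a), this is Lemma~\ref{lem-osc}(iii).

In case (b), divide the inequality of Lemma~\ref{lem-osc}(i) by $\|\gm_1-\gm_0\|$. Dropping the nonnegative second order term, we obtain
\[
\la_0\int(|v|-\eta\cdot v)\dd s+\la_1\int(|v'|-\zeta\cdot v')\dd x\le C\eps\qquad\forall t\in T .
\]
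Both $v'$ and $v$ are nonzero a.e. Hence, as $\eps\to0$, we have $\eta(t)\to v/|v|$ and $\la_1\zeta(t)\to\la_1v'/|v'|$ in $L^1$, uniformly in $t$ and $\GA$. By \eqref{def-Z}, $\|Z'(t)-Z'(t_0)\|_{L^1}\to0$ uniformly.
\end{proof}

The fields $v$ allowed in (b) are dense in $X$. Indeed, if we add to any field a multiple of the unit circle, the condition holds for all but countably many multiples. Since $|D^2\GA(t)|\le|D^2\gm_0|+\kappa$, estimate \eqref{main-est} has the following immediate consequences.

\begin{cor}\label{cor-reg}
Suppose that \eqref{main-est} holds. If both endpoints are of class $C^1$ on an open arc, or of class $W^{2,p}$ with $1\le p\le\infty$, or affine, then so is every $\GA(t)$. In particular, if $\gm_0,\gm_1\in P_V$, then $\GA$ stays in $P_V$, whatever the mesh $V$.
\end{cor}

\subsection{Polygons Are Totally Geodesic}

On a fixed mesh, no condition on the length or on the direction is needed.

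\begin{thm}[{\bf local convexity of polygons}]\label{thm-poly}
For every $V$ and $K$ there is $\eps>0$ such that every geodesic of length less than $\eps$ with endpoints in $P_V\cap\Bb_K$ stays in $P_V$. In particular, the locally shortest paths of $P_V\cap\Bb$ are locally shortest in $\Bb$.
\end{thm}

\begin{proof}
We split the metric into finitely many pieces, $\|g\|_{\GA(t)}=\sum_i\|A_i(t)g\|$. The pieces $A_i(t)g$ are:
\begin{itemize}
\item the restrictions of $\la_0rg$ and, if $\la_1>0$, of $\la_1g'$ to each edge, with the $L^1$-norm;
\item the jump of $g'/r$ at each vertex, with the Euclidean norm;
\item the restriction $A_*(t)g$ of $D(g'/r)$ to $\Circ\setminus V$, with the total variation norm.
\end{itemize}
Likewise, $p(t)[g]=\sum_i(Y_i(t),A_i(t)g)$, where $Y_i$ is a restriction of $\eta$, $\zeta$ or $\xi$ and $(\cdot,\cdot)$ is the natural pairing. We have $\|A_i(t)-A_i(t')\|\le Cd$, so \eqref{p-lip} gives
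\begin{equation}\label{pieces}
\Big|\sum_i\big(Y_i(t')-Y_i(t),A_i(t')g\big)\Big|\le Cd\|g\| .
\end{equation}

\step{Step 1: A lifting.}
Let $J$ be a set of indices containing $*$, and fix a time. We claim that for every $v\in X$ there is $g\in X$ with
\begin{equation}\label{lift}
A_ig=A_iv\quad(i\in J),\qquad\|g\|\le C\sum_{i\in J}\|A_iv\| .
\end{equation}
Add to $A_*v$ an atom at a vertex so that the total mass vanishes, and apply the operator $S_t$ of Section~\ref{sec-eq}. This gives $g_0$ with $A_*g_0=A_*v$ and $\|g_0\|\le C\|A_*v\|$. Subtracting $g_0$, we may assume $A_*v=0$.

The fields in the kernel of $A_*$ are affine in arclength on each edge, so they are determined by their values at the vertices. The conditions $A_iv=0$, $i\in J$, form a linear system in these values. They say that $v$ vanishes on some edges, is constant on some edges, and has equal slopes at some vertices. The coefficients depend continuously on the lengths of the edges, and the residuals are bounded by $C\sum_J\|A_iv\|$.

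The rank of this system does not depend on the lengths. Indeed, erase the vertices that belong to $J$. A solution is determined by its values at the remaining vertices, and is constant if none remains. The other conditions only require some of these values to vanish or to coincide. The lengths range over a compact set of positive numbers, so the least nonzero singular value of the system is bounded below. This proves \eqref{lift}.

\step{Step 2: Freezing the multipliers.}
Suppose that the theorem is false. Take a sequence of geodesics that leave $P_V$, with $d\to0$. Call an index $i\ne*$ \emph{frozen} if $Y_i(t)-Y_i(t')\to0$ uniformly in $t,t'\in T$, in $L^1$ of the edge or in $\R^2$. Pass to a subsequence such that no further subsequence has more frozen indices. Let $J$ consist of $*$ and of the indices that are not frozen. Put
\[
a_i(t)=A_i(t)h(t),\qquad\bar a_i=\int_0^1a_i\dd t,\qquad n_i=\int_0^1\|a_i\|\dd t,\qquad n=\sum_{i\in J}n_i .
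\]

The measures $D^2\gm_0$ and $D^2\gm_1$ vanish outside $V$. By \eqref{hw}, $0<\kappa(\Circ\setminus V)\le Cn_*$. Integrating the first identity of \eqref{hw} in time on $\Circ\setminus V$ gives $0=r^+(0)\bar a_*+O(dn_*)$. Thus
\begin{equation}\label{astar}
n_*>0,\qquad\|\bar a_*\|\le Cdn_* .
\end{equation}

Apply \eqref{pieces} to the lift $g$ of $h(t')$ at time $t'$. The frozen terms are $o(1)\|g\|$, and $(Y_i(t'),a_i(t'))=\|a_i(t')\|$. Integrating in $t'$, we get
\begin{equation}\label{defect}
\sum_{i\in J}\Big(n_i-(Y_i(t),\bar a_i)\Big)=o(n)\qquad\text{uniformly in }t\in T .
\end{equation}
Every term is nonnegative. By \eqref{astar}, $n_*=o(n)$. So, along a subsequence, some $i\in J\setminus\{*\}$ satisfies $n_i\ge cn$ with $c>0$. Then $(Y_i(t),\bar a_i/n_i)\to1$ uniformly in $t$.

If $i$ is a vertex, then $\bar a_i\in\R^2$. Otherwise $\bar a_i$ is the restriction to an edge of $\la_1(\gm_1-\gm_0)'$ or, up to an error $O(dn_i)$, of $\la_0r(0)(\gm_1-\gm_0)$. Both are affine on the edge. Along a further subsequence, $\bar a_i/n_i$ therefore converges to a vector or an affine map $a$ of norm one. A nonzero affine map vanishes at one point at most, so $Y_i(t)\to a/|a|$ uniformly in $t$. Hence $i$ is frozen along this subsequence, a contradiction.
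\end{proof}

\subsection{Creation of Corners}

The endpoints in Theorem~\ref{thm-reg} have to be close. Indeed, two smooth curves with different turning numbers are joined by a geodesic (Proposition~\ref{prop-exist}), and it cannot consist of $C^1$ curves. The next result shows that a bound on the length is needed in Theorem~\ref{thm-reg}(a), and that $\eps$ must depend on $V$ in Theorem~\ref{thm-poly}.

\begin{prop}[{\bf long curves}]\label{prop-sharp}
There is $R>0$, depending only on the weights, with the following property. If the polygon $\gm_0\in\Bb$ has an edge of length $2R$, then every neighborhood of $\gm_0$ contains a polygon $\gm_1$ such that every geodesic from $\gm_0$ to $\gm_1$ leaves $P_V$, where $V$ is the set of vertices of $\gm_0$ and $\gm_1$. In particular, \eqref{main-est} fails for every $C$.
\end{prop}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Since the metric is invariant, we may describe the edge by $\gm_0(y)=y$, $|y|\le R$. For $0<\rho<1$ and small $\alpha>0$, let
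\[
\gm_1=\gm_0+i\alpha(\rho-|y|)_+ .
\]
Every geodesic $\GA$ from $\gm_0$ to $\gm_1$ stays within $C\alpha$ of $\gm_0$, uniformly in $\rho$. Suppose that it stays in $P_V$.

Let $\chi$ be a smooth function, equal to $1$ near $[-1,1]$ and supported in $(-2,2)$. The path $\tilde\GA=\gm_0+\chi(\GA-\gm_0)$ has the same endpoints as $\GA$ and agrees with it near $[-1,1]$. Put $Q=\sum_\pm(|h(\pm1)|+|h_y(\pm1)|)$, and recall that $h$ is affine on $[\rho,R]$ and on $[-R,-\rho]$. For $R\ge2$, the complement of $[-1,1]$ contributes at least $c(R-1)Q$ to the speed of $\GA$, and at most $C_0Q$ to that of $\tilde\GA$. Once $\alpha$ is small, $c$ and $C_0$ depend only on the weights. Fix $R$ with $c(R-1)>2C_0$. Since $\GA$ is minimizing, its contribution must vanish. So $h=0$ outside $(-\rho,\rho)$.

Hence $\GA_y=1+z(t)$ on $(-\rho,0)$ and $\GA_y=1-z(t)$ on $(0,\rho)$, with $z(0)=0$ and $z(1)=i\alpha$. For small $z$, the function $|1+z|^{-1}+|1-z|^{-1}$ is even and convex in $\operatorname{Re}z$. Therefore
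\[
\Ll(\GA)\ge2\int_0^1\Big(\frac{|\dot z|}{|1+z|}+\frac{|\dot z|}{|1-z|}\Big)\dd t\ge4\int_0^\alpha\frac{\mathrm du}{\sqrt{1+u^2}}=4\alpha-\tfrac23\alpha^3+O(\alpha^5).
\]
Now consider the path with derivative $(1\pm i\alpha)^t$ on the two short edges, which is affine on $[\rho,R]$ and fixed elsewhere. Its length is at most
\[
4|\log(1+i\alpha)|+C\rho=4\alpha-\tfrac56\alpha^3+O(\alpha^5)+C\rho .
\]
Choosing first $\alpha$ and then $\rho$ small, we obtain a contradiction.
\end{proof}

\section{Travelling Hinges}\label{sec-hinge}

Estimate \eqref{main-est} controls the time integral of $|D^2\GA_t|$. At a given time, this measure can still have atoms where the curves have none. We show that this does happen.

\subsection{An Explicit Geodesic}

Set $\ell=2/\sqrt{\la_0}$ and $C_*=2\la_1+4\sqrt{\la_0}$. The tent functions below play the role that peakons play for the $H^1$-norm: they are the extremals of a sharp embedding in $L^\infty$.

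\begin{lem}\label{lem-tent}
If $\la_0\len\gm>C_*$, then $\|v\|_\gm\ge C_*|v(x_0)|$ for all $v\in X$ and $x_0\in\Circ$. Equality holds if and only if $v=(1-|s|/\ell)_+\,v(x_0)$, where $|s|$ is the distance to $x_0$ along $\gm$.
\end{lem}

\begin{proof}
Parameterize $\gm$ by arclength, and note that $\len\gm>2\ell$. We may assume that $e=v(x_0)$ is a unit vector. Let $\phi=v\cdot e$. Then $\|v\|_\gm\ge\|\phi e\|_\gm$, with equality only if $v=\phi e$.

Suppose first that $\phi$ has a zero. Let $P=\operatorname{ess\,sup}\phi'$ and $Q=-\operatorname{ess\,inf}\phi'$. The graph of $|\phi|$ lies above the tent of height one with slopes $P$ and $-Q$. Hence
\[
\|\phi e\|_\gm\ge\la_0\Big(\frac1{2P}+\frac1{2Q}\Big)+2\la_1+2(P+Q)\ge C_* .
\]
Equality holds exactly when $\phi$ is this tent and $P=Q=1/\ell$. If instead $\min\phi=c>0$, we apply the inequality to $\phi-c$ and get $\|\phi e\|_\gm\ge C_*(1-c)+c\la_0\len\gm>C_*$.
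\end{proof}

Let $\gm_0$ be a convex polygon in the lower half-plane, with an edge that contains $[-\ell,\ell]\times\{0\}$ in its interior. We label the points of this edge by their abscissa $y$. Let $a>0$, and assume that
\begin{equation}\label{long}
\la_0e^{-C_*a/2}\len\gm_0>C_* .
\end{equation}
For any $a$, a large square satisfies these conditions. Define $\GA(t)=\gm_0+f(t,\cdot)e_2$, where $f$ vanishes outside $[-\ell,\ell]$ and
\begin{equation}\label{tractrix}
f(t,y)=\int_{|y|}^\ell\min\Big\{\sinh\frac{at}\ell,\ \frac{\sqrt{\ell^2-u^2}}u\Big\}\dd u\qquad(|y|\le\ell).
\end{equation}
The graph of $f(t,\cdot)$ consists of two segments of length $\ell$, which meet at the point $(0,at)$, continued by two arcs of tractrices.

\begin{thm}[{\bf the tractrix geodesic}]\label{thm-tractrix}
The path $\GA$ has length $C_*a$. It is the only constant speed path of length at most $C_*a$ from $\gm_0$ to a reparameterization of $\gm_1=\GA(1)$. In particular, it is the only geodesic from $\gm_0$ to $\gm_1$. Its velocity has hinges at $y=0$ and $y=\pm\ell/\cosh(at/\ell)$, and it is not differentiable in the norm of $X$ at any $t\in(0,1)$.
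\end{thm}

\begin{proof}
Differentiating \eqref{tractrix} gives
\begin{equation}\label{tent-vel}
h=a\,(1-|s|/\ell)_+\,e_2,
\end{equation}
where $s$ is the arclength on $\GA(t)$ measured from $y=0$. So $\GA$ is a path of constant speed $C_*a$. The measure $D^2h(t)$ has an atom at $y=\ell/\cosh(at/\ell)$, whereas no $D^2\GA(t')$ has an atom in $(0,\ell)$. Hence the difference quotients do not converge in $X$.

Let $\tilde\GA$ be any path as in the statement, with velocity $\tilde h$. By \eqref{poincare} and \eqref{long}, all its curves satisfy the hypothesis of Lemma~\ref{lem-tent}. Choose $x_0$ with $\tilde\GA(1)(x_0)=ae_2$. Then
\[
C_*a\ge\Ll(\tilde\GA)\ge C_*\int_0^1|\tilde h(t,x_0)|\dd t\ge C_*|ae_2-\gm_0(x_0)|\ge C_*a .
\]
So equality holds throughout. It follows that $x_0$ is the point $y=0$, that $\tilde h(t,x_0)=ae_2$, and that $\tilde h$ is given by \eqref{tent-vel} with the arclength of $\tilde\GA(t)$.

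The edge therefore remains the graph of a function $\tilde f(t,\cdot)$. Let $y(t)\in(0,\ell]$ be the abscissa at which $s=\ell$. Then $\partial_t\tilde f_y=-(a/\ell)(1+\tilde f_y^2)^{1/2}$ on $(0,y(t))$, and $\partial_t\tilde f_y=0$ for $y>y(t)$. So $|\tilde f_y|$ increases with time, and $y(t)$ decreases. The points of $(0,y(t))$ have thus been moving since time $0$, which gives $\tilde f_y=-\sinh(at/\ell)$ there and $y(t)=\ell/\cosh(at/\ell)$. The side $y<0$ is symmetric, and $\tilde f=f$.
\end{proof}

Together with Proposition~\ref{prop-exist}, this gives the following result.

\begin{cor}[{\bf no Bochner minimizer}]\label{cor-false}
For all weights, there are injective curves $\gm_0,\gm_1\in\Bb$ between which the energy has no minimizer among Bochner paths. The same is true if $\gm_1$ may be reparameterized.
\end{cor}

Thus the existence theorems of \cite[Sections 2.4 and 2.5]{NPV} do not hold when $H^1([0,1],BV^2)$ is read as a Bochner space. The limit velocity constructed there takes its values in $BV^2$, but it need not be strongly measurable. Proposition~\ref{prop-exist} recovers the first of these theorems with weak velocities. The results of \cite{NPV} on Sobolev metrics are not affected by this example.

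\subsection{Hinges Forced by Smooth Data}

In the previous example, the curves are long and have corners. The geodesic equation shows that neither feature is needed.

Let $\gm_0\in\Bb$ be smooth, with $\gm_0'=c_0e_1$, $c_0>0$, on a closed interval $I$. Divide the interior of $I$ by two points into consecutive open intervals $I_1,I_2,I_3$. Let $f\in C^\infty(\Circ)$ vanish outside $I$, with $f''>0$ on $I_1\cup I_3$ and $f''<0$ on $I_2$. The usual bump function has these properties. Set $\gm_1=\gm_0+\eps fe_1$, which stretches the straight piece along itself.

\begin{thm}[{\bf articulated geodesics}]\label{thm-smooth}
For small $\eps>0$, every geodesic $\GA$ from $\gm_0$ to $\gm_1$ consists of curves of class $C^{1,1}$. For a.e.\ $t$, its velocity is piecewise affine in arclength, with at least one and at most eight hinges. Each point of $\Circ$ is a hinge only for a null set of times, and $\GA$ is not a Bochner path.
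\end{thm}

\begin{proof}
We have $d\le C\eps$ and $\|\GA(t)-\gm_0\|\le C\eps$. Below, $o(1)$ refers to $\eps\to0$ and is uniform in $\GA$ and in $t,t'\in T$.

\step{Step 1: The multipliers are almost constant in time on $I$.}
Let $v=fe_1$. By Lemma~\ref{lem-osc}(i), $\|v\|_{\GA(t)}-p(t)[v]\le C\eps$. Moreover, $D(v'/r)=c_0^{-1}f''e_1\dd x+O(\eps)$ in total variation, and $f,f',f''$ are nonzero a.e.\ in $I$. Hence $\eta(t)$, $\la_1\zeta(t)$ and $\xi(t)$ converge in $L^1(I)$ to limits that do not depend on $t$. By Theorem~\ref{thm-eq}(iii), $\xi(t)-\xi(t')$ is everywhere within $C\eps$ of a $C$-Lipschitz function. Therefore
\begin{equation}\label{xi-I}
\sup_I|\xi(t)-\xi(t')|=o(1).
\end{equation}

\step{Step 2: Nothing moves outside $I$.}
Let $O=\Circ\setminus I$. Let $n(t)$ and $p_O(t)$ be the parts of $\|h(t)\|_{\GA(t)}$ and $p(t)$ carried by $O$. Extend the restriction of $h(t')$ to $O$ by Hermite interpolation on $I$. This gives $g\in X$ with $\|g\|\le Cn(t')$. By Step 1, the part of $p(t')[g]-p(t)[g]$ carried by $I$ is $o(1)\|g\|$. So \eqref{p-lip} gives
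\[
n(t')-p_O(t)[h(t')]\le o(1)\,n(t') .
\]
Integrate in $t'$. Since $p_O(t)[\gm_1-\gm_0]=0$, we get $n=0$ a.e.

\step{Step 3: The motion is parallel to $e_1$.}
Let $A_j=\int_0^1\|h_je_j\|_\GA\dd t$, where $h_1,h_2$ are the components of $h$. Minkowski's inequality gives $d^2\ge A_1^2+A_2^2$. The path $\tilde\GA=\gm_0+e_1\int_0^th_1$ has the same endpoints as $\GA$. By Step 2, $r^2-|\tilde\GA'|^2=(\int_0^th_2')^2$, so $\|r-|\tilde\GA'|\|_{BV}\le CA_2^2$. By \eqref{equiv}, $d\le\Ll(\tilde\GA)\le(1+CA_2^2)A_1$. Hence $A_2^2\le Cd^2A_2^2$, and $A_2=0$ for small $\eps$.

From now on, $h$, $w$ and $\xi$ denote first components. Note that $w=\partial_t\log r$.

\step{Step 4: Signs.}
Fix $t_0\in T$ and let $\chi=\sgn\xi(t_0,\cdot)$. By Theorem~\ref{thm-eq}(i) and \eqref{xi-I}, we have $|Dw(t)|=\chi\,Dw(t)$ for a.e.\ $t$. Therefore
\begin{equation}\label{total}
\int_0^1|Dw(t)|\dd t=\chi\,D\log(1+\eps f'/c_0).
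\end{equation}
This measure has a bounded density. So $\GA(t)$ is of class $C^{1,1}$, and each Lebesgue null set is $|Dw(t)|$-null for a.e.\ $t$. The measure is also nonnegative, so $\chi=\sgn f''$ a.e.\ in $I$.

Hence, for a.e.\ $t$, the function $w(t)$ is nondecreasing on $I_1$ and $I_3$, nonincreasing on $I_2$, and continuous at their endpoints. It vanishes outside $I$. So it is positive on an open interval $J_+(t)$, negative on a later open interval $J_-(t)$, and zero outside their closures. It follows that $h\ge0$ everywhere and $h>0$ on $J_\pm(t)$.

\step{Step 5: The support of $Dw(t)$ has at most two points in each of $J_\pm(t)$.}
Suppose that this fails on a set of times that is not null. Using intervals with rational endpoints, we find a set $T'\subset T$ of positive measure, a constant $c>0$, a sign $\pm$, and disjoint compact intervals $K_1<K_2<K_3$ inside a compact interval $J\subset I$, with the following properties. Each $K_j$ lies in one of $I_1,I_2,I_3$. For all $t\in T'$, the conclusions of Step 4 hold, and
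\[
h(t)>0\ \text{ and }\ \pm h'(t)\ge c\ \text{ on }J,\qquad |Dw(t)|(K_j)>0\quad(j=1,2,3).
\]
Let $t'\in T'$ be a density point of $T'$, and let $t\in T'\setminus\{t'\}$.

Each of $\xi(t)$ and $\xi(t')$ takes the extreme value $\sgn f''$ at some point of $K_j$. Their difference thus takes a nonnegative and a nonpositive value on $K_j$. So there is a probability measure $\nu_j$ on $K_j$, with at most two atoms, such that $\int(\xi(t')-\xi(t))\dd\nu_j=0$.

Choose $\theta\in(0,1)$ such that $k=\theta\nu_1-\nu_2+(1-\theta)\nu_3$ has zero first moment in the arclength of $\GA(t)$. Then $k=D(\phi'/r(t))$ for a function $\phi$ supported in $J$. This function first increases and then decreases, so $\phi\ge0$. Since the intervals $K_j$ are fixed and disjoint, $\theta$ and $\int\phi\dd x$ are bounded below, and $\|\phi e_1\|$ is bounded above, uniformly in $t$.

We test the geodesic equation with $g=\phi e_1$. At the times $t$ and $t'$, we have $\eta=e_1$ and $\zeta=\pm e_1$ on $J$. Also $\int\xi(t)\dd k=\int\xi(t')\dd k$, $\partial_tr=h'$ and $\partial_t(1/r)=-w/r$. Therefore
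\[
p(t')[g]-p(t)[g]=\int_t^{t'}\Big(\la_0\int\phi h'\dd x-\int\xi(t')\,D(w\phi'/r)\Big)\dd\sigma ,
\]
where $h,w,r$ are evaluated at time $\sigma$. On the other hand, since $h\ge0$,
\[
F(\sigma)[g]=-\la_0\int\phi h'\dd x-\int\xi(\sigma)\,D(w\phi'/r).
\]
So \eqref{geod-eq} becomes
\[
2\la_0\int_t^{t'}\!\!\int\phi h'\dd x\dd\sigma=\int_t^{t'}\!\!\int\big(\xi(t')-\xi(\sigma)\big)\,D(w\phi'/r)\dd\sigma .
\]
Divide by $t'-t$ and let $t\to t'$ in $T'$. The right-hand side tends to zero, by Theorem~\ref{thm-eq}(iii). The left-hand side stays away from zero, because $t'$ is a density point of $T'$. This is a contradiction.

\medskip
Adding the endpoints of $J_\pm(t)$, the support of $Dw(t)$ has at most eight points. It is not empty, because $h(t)$ is nonzero and vanishes on $O$. So $D^2h(t)$ has an atom, while the difference quotients of $\GA$ are of class $C^1$. They cannot converge to $h(t)$ in $X$.
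\end{proof}

\section{Convergence of the Finite Element Discretization}\label{sec-fem}

\subsection{Sampling the Derivative}

Let $V=\{x_j\}$ be a mesh whose edges have size at most $\delta$. For $g\in X$, define $\Pi g\in P_V$ by $(\Pi g)(0)=g(0)$ and
\[
(\Pi g)'=(g')^+(x_j)-c(g)\ \text{ on }(x_j,x_{j+1}),\qquad c(g)=\sum_j(x_{j+1}-x_j)\,(g')^+(x_j).
\]
The map $\Pi$ is a linear projection onto $P_V$. Since $g'$ has mean zero,
\begin{equation}\label{sample}
|c(g)|\le\delta\|g\|,\qquad\|\Pi g-g\|_{W^{1,1}}\le4\delta\|g\| .
\end{equation}

\begin{lem}\label{lem-sample}
If $\gm\in\Bb_K$ and $\delta$ is small in terms of $K$, then $\Pi\gm\in\Bb_{2K}$ and $\|\Pi v\|_{\Pi\gm}\le(1+C\delta)\|v\|_\gm$ for all $v\in X$.
\end{lem}

\begin{proof}
Sampling a function does not increase its variation. With \eqref{sample}, this gives $\Pi\gm\in\Bb_{2K}$. The first two terms of the metric change by at most $C\delta\|v\|$, again by \eqref{sample}. Finally, $(\Pi v)'/|(\Pi\gm)'|$ is obtained by sampling $(v'-c(v))/|\gm'-c(\gm)|$, which differs from $v'/|\gm'|$ by at most $C\delta\|v\|$ in $BV$.
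\end{proof}

\subsection{Convergence of Discrete Geodesics}

As in \cite{NPV}, we use piecewise affine curves and finite differences in time. We keep the endpoints fixed and do not smooth the norm. For $\gm_0,\gm_1\in\Bb$, let
\begin{equation}\label{discrete}
d_{V,N}^2=\inf\Big\{N\sum_{i=0}^{N-1}\|\GA_{i+1}-\GA_i\|_{\GA_i}^2:\ \GA_i\in P_V\cap\Bb,\ \GA_0=\Pi\gm_0,\ \GA_N=\Pi\gm_1\Big\}.
\end{equation}

\begin{thm}[{\bf convergence}]\label{thm-fem}
Let $\gm_0,\gm_1\in\Bb$. For small $\delta$ and large $N$, the infimum \eqref{discrete} is attained, and
\begin{equation}\label{rate}
d(\Pi\gm_0,\Pi\gm_1)-C/N\le d_{V,N}\le d(\gm_0,\gm_1)+C(\delta+1/N).
\end{equation}
If $\gm_0,\gm_1\in P_V$, then $|d_{V,N}-d(\gm_0,\gm_1)|\le C(\delta+1/N)$.

In all cases, $d_{V,N}\to d(\gm_0,\gm_1)$ as $\delta\to0$ and $N\to\infty$, with no relation between $\delta$ and $N$. Along every such sequence, the piecewise affine interpolants of discrete minimizers have a subsequence that converges in $C([0,1],W^{1,1})$ to a geodesic from $\gm_0$ to $\gm_1$.
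\end{thm}

\begin{proof}
Write $d=d(\gm_0,\gm_1)$, and let $\GA$ be a geodesic with values in $\Bb_K$. The choice $\GA_i=\Pi\GA(i/N)$ gives the upper bound, by Lemma~\ref{lem-sample} and \eqref{chord}.

Consider a discrete path of energy $E\le(d+1)^2$, and set $a_i=\|\GA_{i+1}-\GA_i\|_{\GA_i}$. Then $\sum a_i^2=E/N$ and $\sum a_i\le\sqrt E$. Let $K'$ be given by Lemma~\ref{lem-comp} for paths of length at most $d+2$ that start in $\Bb_{2K}$. Suppose that $\GA_0,\dots,\GA_j\in\Bb_{K'}$. For large $N$, the segments $[\GA_i,\GA_{i+1}]$ with $i\le j$ lie in $\Bb_{2K'}$. By \eqref{equiv}, their total length is at most
\[
\sum_i(a_i+Ca_i^2)\le\sqrt E+CE/N\le d+2 .
\]
So $\GA_{j+1}\in\Bb_{K'}$. By induction, all the $\GA_i$ lie in the compact set $P_V\cap\Bb_{K'}$, and the infimum is attained. The same inequality gives the lower bound in \eqref{rate}.

Let $\hat\GA$ be the interpolant of a minimizer. We have shown that $\limsup\Ll(\hat\GA)\le d$. By Lemma~\ref{lem-comp}(ii) and \eqref{sample}, a subsequence of the constant speed reparameterizations of $\hat\GA$ converges to a path from $\gm_0$ to $\gm_1$ of speed at most $\liminf\Ll(\hat\GA)$. This path is a geodesic, and $\Ll(\hat\GA)$ and $d_{V,N}$ tend to $d$.

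Finally, the energy of $\hat\GA$ is at most $(1+CN^{-1/2})d_{V,N}^2$. So its speed tends to the constant $d$ in $L^2(0,1)$. Hence the difference between $\hat\GA$ and its constant speed reparameterization tends to zero in $C([0,1],X)$.
\end{proof}

For polygonal endpoints that satisfy the hypotheses of Theorem~\ref{thm-reg} or Theorem~\ref{thm-poly}, the geodesics already lie in $P_V$. The space discretization is then exact, and the term $\delta$ can be removed from \eqref{rate}.

\section{Conclusion}

The lack of the Radon--Nikodym property does not prevent the $BV^2$ metric from having a geodesic equation. It does affect the minimizers, through hinges that travel along the curve. In the examples of Section~\ref{sec-hinge}, a moving hinge leaves no corner behind it. This is how an articulated velocity can coexist with the regularity of the curves proved in Section~\ref{sec-reg}.

Several questions remain. We do not know the optimal bound on the length in Theorem~\ref{thm-reg}(a), nor how common finitely hinged geodesics are. Our convergence theorem concerns global minimizers of the discrete energy, and not the stationary points found by gradient descent. Finally, the piecewise rigid metrics of \cite{CNPV} add a pointwise constraint on the velocity, and it would be interesting to extend Theorem~\ref{thm-eq} to them.

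\end{document}
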